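\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\T{\mathbb{T}}
\newcommand\G{\mathbb{G}}
\newcommand\calP{\mathcal{P}}
\newcommand\calK{\mathcal{K}}
\newcommand\calH{\mathcal{H}}
\newcommand\calS{\mathcal{S}}
\newcommand\calT{\mathcal{T}}
\newcommand\calN{\mathcal{N}}
\newcommand\veps{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\liml{\xrightarrow{\ \mathcal L\ }}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Rem}[Theo]{Remark}

\begin{document}

\title[Efficiency bounds for RCBAR processes]{Efficiency bounds for random coefficient bifurcating autoregressive processes}
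\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{bifurcating autoregressive process; random coefficient; weighted least squares; semiparametric efficiency; van Dantzig pair}
\subjclass[2020]{Primary 62M05; Secondary 62G20, 60F05, 60E10}

\begin{abstract}
We ask how far weighted least squares can be improved for random coefficient bifurcating autoregressive processes whose coefficients and noise are independent, with unknown laws. Under stability, nondegeneracy and exponential moment assumptions, we correct the least squares estimators by means of conditional moments of all orders. The corrected estimator is asymptotically normal. Its covariance is the local asymptotic minimax bound at nondegenerate Gaussian laws, and at the dense class of laws having positive smooth densities with bounded logarithmic derivatives. For the mean parameters, optimally weighted least squares matches this covariance only at Gaussian laws, and its loss is unbounded. When independence is not part of the model, we construct non-Gaussian laws at which weighted least squares cannot be improved. They come from van Dantzig's problem on characteristic functions.
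\end{abstract}

\maketitle

\section{Introduction}

A random coefficient bifurcating autoregressive (RCBAR) process describes a trait along a binary genealogy, such as the growth rate in a cell lineage. Individual $k$ has two daughters, $2k$ and $2k+1$, and
\begin{equation}\label{model}
\begin{cases}
X_{2k}&=a_kX_k+\veps_{2k},\\
X_{2k+1}&=b_kX_k+\veps_{2k+1}.
\end{cases}
\end{equation}
The model joins the bifurcating autoregression of Cowan and Staudte \cite{CS} to the random coefficient autoregression (RCAR) of Nicholls and Quinn \cite{NQ}.

Blandin \cite{Bl} took $(a_k,b_k)$ and $(\veps_{2k},\veps_{2k+1})$ to be two independent i.i.d.\ sequences with unspecified laws. He estimated their means by weighted least squares (WLS) with weights $1/(1+X_k^2)$, treated their variances and covariances in a similar way, and proved central limit theorems for all these estimators. Unweighted least squares were studied by Bercu and Blandin \cite{BB} and by de Saporta et al.\ \cite{dS}, the latter allowing the coefficients to depend on the noise. Our question is how far the limiting covariances of \cite{Bl} can be lowered.

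Partial answers are known for related models. Schick \cite{Sc} optimized the weights for RCAR processes. Wefelmeyer \cite{We} added the squared residuals to the estimating equations, which is efficient when only two conditional moments are modelled. Koul and Schick \cite{KS} built an adaptive estimator for RCAR processes, assuming that both unknown laws are symmetric. In regression, Beran and Hall \cite{BH} used polynomial conditional moments to estimate the moments of independent random coefficients. Botosaru and Powell \cite{BP} recently gave an efficiency bound for moments of random coefficients in panels. It is relative to a conditional moment restriction of fixed order, and they point out that the structural model may impose more. To our knowledge, the bound in the full model without symmetry has not been determined and attained, even for RCAR processes.

We correct the WLS estimators with all the restrictions that the model imposes on conditional moments. The regressions we use are in the spirit of \cite{BH}, and the use of a growing number of moment conditions goes back to Chamberlain \cite{Ch} and Newey \cite{Ne}. For a stable nondegenerate process with exponential moments, this gives an asymptotically normal estimator with an explicit covariance $V$.

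The main point is to show that nothing better exists. A perturbation of the data which respects every moment restriction corresponds only to a pair of formal power series, and it is not clear that it can be approximated by perturbations of the two laws. We prove that it can, for nondegenerate Gaussian laws and for positive smooth densities with bounded logarithmic derivatives. The proof reads the coefficients from the very large individuals and the noise from the very small ones. At these laws, $V$ is the exact efficiency bound.

It follows that, within our class of laws, the estimator of the means in \cite{Bl} is efficient exactly when the coefficients and the noise are Gaussian with the same covariance matrix. The answer changes if their independence is not known, as in \cite{dS}. The role of the Gaussian law is then taken by the pairs of laws satisfying $\E[e^{t\xi}]\,\E[e^{it\xi'}]=1$, which solve a problem of van Dantzig \cite{Lu}.

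Section 2 gives the hypotheses, Section 3 the estimators and Section 4 the Hilbert space in which they are compared. The results are stated in Section 5 and proved in Sections 6 to 11. Section 12 contains two examples.

\section{Random coefficient bifurcating autoregressive processes}

Let $\G_n=\{2^n,\dots,2^{n+1}-1\}$ and $\T_n=\G_0\cup\dots\cup\G_n$. We observe the individuals of $\T_n$, that is $N=|\T_{n-1}|=2^n-1$ divisions. Write \eqref{model} as
$$Y_k=X_kA_k+B_k,\qquad Y_k=\begin{pmatrix}X_{2k}\\X_{2k+1}\end{pmatrix},\quad A_k=\begin{pmatrix}a_k\\b_k\end{pmatrix},\quad B_k=\begin{pmatrix}\veps_{2k}\\\veps_{2k+1}\end{pmatrix}.$$
The pairs $(A_k,B_k)$ are i.i.d.\ copies of a pair $(A,B)$ with law $P$. They are independent of $X_1$, whose law does not depend on $P$ and has a finite second moment. Let $\Gamma_A,\Gamma_B$ be the covariance matrices of $A,B$ and let $M_A,M_B$ be their moment generating functions. We denote by $\calP$ the set of product laws $P=P_A\otimes P_B$ satisfying the following hypotheses.
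\begin{itemize}
\item[\bf(H.1)] $0<\E|A|^2<2$.
\item[\bf(H.2)] $\Gamma_B$ is positive definite.
\item[\bf(H.3)] $\E\exp(\lambda(|A|+|B|))<\infty$ for some $\lambda>0$.
\end{itemize}
The upper bound in (H.1) is weaker than the stability assumption of \cite{Bl}, while (H.3) is stronger than the moment assumptions made there. For the lower bound we also consider the next hypothesis.
\begin{itemize}
\item[\bf(H.4)] $A$ and $B$ have positive $C^\infty$ densities $f$ and $g$, and each partial derivative of $\log f$ and $\log g$ of order at least one is bounded.
\end{itemize}
The last condition is equivalent to $|\partial^\alpha f|\le C_\alpha f$ and $|\partial^\alpha g|\le C_\alpha g$ for all $\alpha$. Logistic densities satisfy it, and it is preserved by convolution with any law. Adding small independent logistic variables to the four coordinates therefore shows that (H.4) holds on a dense subset of $\calP$.

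The set $\calP$ is the increasing union of the sets
$$\calK_M=\Big\{P\in\calP:\ \tfrac1M\le\E|A|^2\le2-\tfrac1M,\ \ \Gamma_B\ge\tfrac1MI_2,\ \ \E e^{(|A|+|B|)/M}\le M\Big\}.$$
Each $\calK_M$ is weakly compact, and all moments are continuous on it. The parameter $\tau=\tau(P)\in\R^{10}$ consists of
$$\theta=(a,c,b,d)^t=(\E a_1,\E\veps_2,\E b_1,\E\veps_3)^t$$
and of the six distinct entries of $\Gamma_A$ and $\Gamma_B$. These are all the parameters estimated in \cite{Bl}.

As in Guyon \cite{Gu}, the trait along a random branch is a Markov chain with kernel
$$Qw(x)=\tfrac12\E[w(a_1x+\veps_2)+w(b_1x+\veps_3)].$$
This kernel multiplies Lipschitz constants by at most $r=(\E|A|^2/2)^{1/2}<1$. By Minkowski's inequality, the chain is bounded in $L^2$. It has a unique invariant law $\mu=\mu_P$, which has a finite second moment.

The support $Z$ of $\mu$ is infinite. Indeed, by (H.1), (H.2) and independence, there are $a'\ne0$ and $e\ne e'$ such that $a'Z+\{e,e'\}\subset Z$. If $Z$ were finite, the left side would have more points than $Z$. In particular, a polynomial that vanishes $\mu$-a.e.\ is zero.

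From now on $X$ has law $\mu$ and is independent of $(A,B)$. We put
$$Y=XA+B,\qquad W=Y-\E[Y|X],\qquad \Phi=(X,1)^t,\qquad\Sigma(x)=x^2\Gamma_A+\Gamma_B.$$

\section{Corrected weighted least-squares estimation}

For a multi-index $\alpha\in\N^2$, the function $\E[(xA+B)^\alpha]$ is a polynomial in $x$ of degree at most $|\alpha|$. Let $m_\alpha=(m_{\alpha,j})_{0\le j\le|\alpha|}$ be its vector of coefficients. Thus $m_{\alpha,0}=\E B^\alpha$ and $m_{\alpha,|\alpha|}=\E A^\alpha$. Independence of $A$ and $B$ gives, for $0<j<|\alpha|$,
\begin{equation}\label{indep}
I_{\alpha,j}(m):=m_{\alpha,j}-\sum_{\beta\le\alpha,\ |\beta|=j}\binom\alpha\beta m_{\beta,j}\,m_{\alpha-\beta,0}=0.
\end{equation}
Let $\rho(x)=\sqrt{1+x^2}$. For $\alpha\ne0$, define
$$\pi_\alpha(x)=\frac{(1,x,\dots,x^{|\alpha|})^t}{\rho(x)^{|\alpha|}},\qquad e_\alpha(x,y)=\frac{y^\alpha}{\rho(x)^{|\alpha|}}-m_\alpha^t\pi_\alpha(x).$$
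The function $\pi_\alpha$ is bounded and Lipschitz, and $J_\alpha=\E[\pi_\alpha(X)\pi_\alpha(X)^t]$ is invertible. Given $X$, the residual $e_\alpha(X,Y)$ is centered. All its conditional moments are bounded, since $|Y|/\rho(X)\le|A|+|B|$.

Write $\E_nu=N^{-1}\sum_{k=1}^Nu(X_k,Y_k)$. The WLS estimator of $m_\alpha$ is
$$\wh m_\alpha=\big(\E_n[\pi_\alpha\pi_\alpha^t]\big)^{-1}\E_n\big[\pi_\alpha\,y^\alpha/\rho^{|\alpha|}\big],$$
with a generalized inverse when needed. The parameter $\tau$ is a polynomial function $\tau(m)$ of the $m_\alpha$ with $|\alpha|\le2$, and we put $\wh\tau_n=\tau(\wh m)$. Its first four coordinates form exactly the estimator $\wh\theta_n$ of \cite{Bl}. We attach to $\wh m_\alpha$ and $\wh\tau_n$ the influence functions
$$\varphi_\alpha=J_\alpha^{-1}\pi_\alpha e_\alpha,\qquad\varphi=\sum_\alpha\frac{\partial\tau}{\partial m_\alpha}\,\varphi_\alpha.$$

Two countable families of statistics estimate zero. Let $w_l(x)=(x/\rho(x))^l$ for $l\ge0$, and let $\wh e_\alpha$ be $e_\alpha$ with $\wh m_\alpha$ in place of $m_\alpha$. The statistics and their influence functions are
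\begin{align}
&\E_n[w_l\wh e_\alpha],&&\psi=\big(w_l-\E[w_l\pi_\alpha^t]J_\alpha^{-1}\pi_\alpha\big)e_\alpha,\label{typeI}\\
&I_{\alpha,j}(\wh m),&&\psi=\sum_\beta\frac{\partial I_{\alpha,j}}{\partial m_\beta}\,\varphi_\beta.\label{typeII}
\end{align}
Only the second family relies on the independence of $A$ and $B$.

Fix an enumeration of all these statistics. Let $R_{n,K}$ be the vector of the first $K$, and let $\Psi_K=(\psi_1,\dots,\psi_K)^t$ be the vector of their influence functions. Define $\wh\varphi$ and $\wh\Psi_K$ by replacing $m$ with $\wh m$ and $\E$ with $\E_n$. The corrected estimator is
\begin{equation}\label{estim}
\wt\tau_{n,K}=\wh\tau_n-\E_n[\wh\varphi\wh\Psi_K^t]\Big(\E_n[\wh\Psi_K\wh\Psi_K^t]+\tfrac1KI_K\Big)^{-1}R_{n,K}.
\end{equation}
It requires neither density estimation nor deconvolution.

\section{A Hilbert space approach}

Let $\calH$ be the Hilbert space of square integrable functions $s(X,Y)$ with $\E[s|X]=0$. Let $\calS$ be the orthogonal complement of $\{\psi_1,\psi_2,\dots\}$ in $\calH$. We define $V=V(P)$ as the covariance matrix of the coordinatewise projection of $\varphi$ on $\calS$.

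This matrix can be computed as follows. Put
\begin{gather*}
\Theta_K=\E[\varphi\Psi_K^t]\big(\E[\Psi_K\Psi_K^t]+\tfrac1KI_K\big)^{-1},\\
V_K=\operatorname{Cov}(\varphi-\Theta_K\Psi_K),\qquad V_K^+=V_K+\tfrac1K\Theta_K\Theta_K^t.
\end{gather*}
For $z\in\R^{10}$, the number $z^tV_K^+z$ is the minimum over $\beta\in\R^K$ of $\|z^t\varphi-\beta^t\Psi_K\|^2+|\beta|^2/K$. It decreases to the squared distance from $z^t\varphi$ to the span of the $\psi_i$. Hence
\begin{equation}\label{sandwich}
V\le V_K\le V_K^+\qquad\text{and}\qquad V_K^+\downarrow V.
\end{equation}

We now describe $\calS$. For $s\in\calH$, the function $h_\alpha=\E[se_\alpha|X]=\rho^{-|\alpha|}\E[sY^\alpha|X]$ belongs to $L^2(\mu)$. The $w_l$ span a dense subspace of $L^2(\mu)$ by the Weierstrass theorem. So $s$ is orthogonal to all the functions in \eqref{typeI} if and only if each $h_\alpha$ lies in the span of the coordinates of $\pi_\alpha$. This means that, for all $\alpha\neq0$,
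\begin{equation}\label{poly}
\E[sY^\alpha|X=x]=\sum_{j=0}^{|\alpha|}\dot m_{\alpha,j}x^j\quad\mu\text{-a.e.},\qquad\text{where necessarily }\ \dot m_\alpha=\E[\varphi_\alpha s].
\end{equation}
Such an $s$ is orthogonal to the functions in \eqref{typeII} if and only if $\dot m$ satisfies the linearization of \eqref{indep}. Put
$$U_A(t)=\sum_{\alpha\ne0}\dot m_{\alpha,|\alpha|}\frac{t^\alpha}{\alpha!},\qquad U_B(t)=\sum_{\alpha\ne0}\dot m_{\alpha,0}\frac{t^\alpha}{\alpha!}.$$
Comparing coefficients, we find that $s\in\calS$ if and only if there are formal power series $U_A,U_B$ without constant term such that, for $\mu$-a.e.\ $x$,
\begin{equation}\label{formal}
\E[se^{t\cdot Y}|X=x]=U_A(xt)M_B(t)+M_A(xt)U_B(t)
\end{equation}
as formal series in $t$. With $G_A=U_A/M_A$ and $G_B=U_B/M_B$, this reads
\begin{equation}\label{formal2}
\frac{\E[se^{t\cdot Y}|X=x]}{M_A(xt)M_B(t)}=G_A(xt)+G_B(t).
\end{equation}

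Actual perturbations of $P$ are given by bounded functions $u,v$ with $\E u(A)=\E v(B)=0$. For large $n$, let
$$P_{n,u,v}=\big(1+u/\sqrt N\big)P_A\otimes\big(1+v/\sqrt N\big)P_B.$$
These laws converge to $P$ within some $\calK_M$. The corresponding scores form the linear space
$$\calT=\big\{\E[u(A)+v(B)|X,Y]\big\}\subset\calH.$$
Its closure $\overline\calT$ contains the scores of all centered square integrable $u,v$. The score $s$ of $(u,v)$ satisfies \eqref{formal} with $U_A(t)=\E[u(A)e^{t\cdot A}]$ and $U_B(t)=\E[v(B)e^{t\cdot B}]$. Therefore $\overline\calT\subset\calS$. Moreover, $\dot m$ is the derivative of $m$ along the perturbation, so \eqref{poly} gives
\begin{equation}\label{deriv}
\sqrt N\big(\tau(P_{n,u,v})-\tau(P)\big)\longrightarrow\E[\varphi s].
\end{equation}

\section{Main results}

We begin with limit theorems that allow the law to vary with $n$.

\begin{Lem}\label{LLN}
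Let $P\in\calP$. Let $P_n$ be laws on $\R^4$, not necessarily products, which converge weakly to $P$. Assume that for some $M$, under every $P_n$,
$$\E|A|^2\le2-1/M,\qquad\E e^{(|A|+|B|)/M}\le M,\qquad\E X_1^2\le M.$$
Then, for $w$ bounded and Lipschitz and $\alpha\in\N^2$, we have $\mu_{P_n}(w)\to\mu_P(w)$ and
\begin{equation}\label{lln}
\E_n\big[w\,y^\alpha/\rho^{|\alpha|}\big]\longrightarrow\E\big[w(X)Y^\alpha/\rho(X)^{|\alpha|}\big]
\end{equation}
in $P_n$-probability. Let $e_\alpha^{(n)}$ be the residual associated with $P_n$. Any finite family of sums $\sqrt N\,\E_n[we_\alpha^{(n)}]$ converges in law to a centered Gaussian vector, whose covariances are the inner products of the functions $we_\alpha$ in $\calH$.
\end{Lem}

The next proposition is the key to the lower bound. It says that the moment restrictions of Section 3 exhaust the information in the model.

\begin{Prop}\label{synth}
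Let $P\in\calP$. Assume that (H.4) holds, or that $A$ and $B$ are nondegenerate Gaussian vectors. Then $\calS=\overline\calT$.
\end{Prop}

Our first theorem shows that a single estimator reaches $V(P)$ throughout $\calP$.

\begin{Theo}\label{upper}
There is a deterministic sequence $K_n^*\to\infty$ with the following property. Let $K_n\to\infty$ with $K_n\le K_n^*$, and put $\wt\tau_n=\wt\tau_{n,K_n}$. Then, for every $P\in\calP$,
$$\sqrt N\big(\wt\tau_n-\tau(P)\big)\liml\calN(0,V(P)).$$
If $P_n\to P$ within some $\calK_M$, the laws of $\sqrt N(\wt\tau_n-\tau(P_n))$ under $P_n$ are tight, and each limit point is $\calN(0,V')$ for some $V'\le V(P)$.
\end{Theo}

Our second theorem is the matching lower bound. A loss $\ell\ge0$ is called bowl-shaped if its sublevel sets are closed, convex and symmetric.

\begin{Theo}\label{lower}
Let $P\in\calP$. Assume that (H.4) holds, or that $A$ and $B$ are nondegenerate Gaussian vectors. For every sequence of estimators $\check\tau_n$ based on $\T_n$ and every bowl-shaped loss $\ell$,
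\begin{equation}\label{lam}
\sup_F\,\liminf_{n\to\infty}\,\max_{(u,v)\in F}\E_{P_{n,u,v}}\Big[\ell\Big(\sqrt N\big(\check\tau_n-\tau(P_{n,u,v})\big)\Big)\Big]\ge\int\ell\,d\calN(0,V(P)),
\end{equation}
where $F$ ranges over the finite sets of pairs of bounded centered functions. If $\ell$ is bounded and continuous, then $\wt\tau_n$ achieves equality.
\end{Theo}

We now compare the bound with least squares. Let $V_\theta$ be the block of $V$ corresponding to $\theta$. The limiting covariance of $\wh\theta_n$ found in \cite{Bl} is $V_{\rm W}=\Lambda^{-1}L\Lambda^{-1}$, where
$$\Lambda=I_2\otimes\E\Big[\frac{\Phi\Phi^t}{1+X^2}\Big],\qquad L=\E\Big[\frac{\Sigma(X)\otimes\Phi\Phi^t}{(1+X^2)^2}\Big].$$
The best matrix weights are the generalized least squares weights $\Sigma(X_k)^{-1}$. They give
$$V_{\rm G}=\big(\E[\Sigma(X)^{-1}\otimes\Phi\Phi^t]\big)^{-1}.$$

\begin{Theo}\label{compare}
For every $P\in\calP$ we have $V_\theta\le V_{\rm G}\le V_{\rm W}$. In addition:
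\begin{itemize}
\item[(i)] $V_\theta=V_{\rm G}$ if and only if $A$ and $B$ are Gaussian, $A$ being possibly degenerate;
\item[(ii)] $V_{\rm G}=V_{\rm W}$ if and only if $\Gamma_A=\Gamma_B$.
\end{itemize}
Hence $\wh\theta_n$ attains the minimax bound when $A$ and $B$ are Gaussian with the same covariance, and $\wt\tau_n$ strictly improves on it at every other law of $\calP$.
\end{Theo}

\begin{Rem}
The ratio $(V_\theta)_{11}/(V_{\rm G})_{11}$ takes arbitrarily small values under (H.4), as shown in Section 12. The simulation study of \cite{Bl} uses exponential noise variables, so no choice of weights is efficient there.
\end{Rem}

\begin{Rem}
At the laws of $\calP$ not covered by Theorem \ref{lower}, we prove that $V(P)$ is attained, but not that it is a lower bound. We do not give an explicit rate for $K_n^*$.
\end{Rem}

Our last theorem concerns the larger model in which $A$ and $B$ may be dependent. Its local perturbations are $P_{n,u}=(1+u/\sqrt N)P$, where $u$ is a bounded centered function of $(A,B)$. We say that two nonconstant real variables with exponential moments form a \emph{van Dantzig pair} if their standardized versions $\xi,\xi'$ satisfy
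$$\E[e^{t\xi}]\,\E[e^{it\xi'}]=1\qquad\text{for all real $t$ near }0.$$
Classical examples \cite{Lu} are two Gaussian variables, a Rademacher and a hyperbolic secant variable, and a uniform and a logistic variable.

\begin{Theo}\label{dantzig}
Let $P\in\calP$ be such that $a_1,b_1,\veps_2,\veps_3$ are independent and nonconstant.
\begin{itemize}
\item[(i)] Assume that $(a_1,\veps_2)$ or $(b_1,\veps_3)$ is not a van Dantzig pair. Then there are an estimator $\theta_n'$ and a matrix $V'$ with $\tr V'<\tr V_{\rm G}$ such that, for every $u$, under $P_{n,u}$,
$$\sqrt N\big(\theta_n'-\theta(P_{n,u})\big)\liml\calN(0,V').$$
\item[(ii)] Assume that both are van Dantzig pairs. Assume also that each of the four variables has a $C^\infty$ density $h$ satisfying, for some positive constants $\lambda,c_0,C_j$ and all $j\ge0$,
$$h(y)\ge c_0e^{-\lambda|y|},\qquad|h^{(j)}(y)|\le C_je^{-\lambda|y|}.$$
Then the lower bound \eqref{lam} holds for estimators of $\theta$, with $P_{n,u}$ in place of $P_{n,u,v}$ and $V_{\rm G}$ in place of $V(P)$.
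\end{itemize}
\end{Theo}

\section{Proof of Lemma \ref{LLN}}

We work under $P_n$, with $r=(1-1/(2M))^{1/2}$. Constants depend only on $M$ and $w$. Fix a generation $l$ and put
$$Z_j=2^{-j}\sum_{k\in\G_j}Q^{l-j}w(X_k),\qquad0\le j\le l.$$
This is a martingale for the filtration of the generations. The pairs of daughters of distinct mothers are conditionally independent, and $Q^{l-j-1}w$ has Lipschitz constant at most $Cr^{l-j}$. Since the chain along a random branch is bounded in $L^2$,
$$\E(Z_{j+1}-Z_j)^2\le C4^{-j}r^{2(l-j)}\sum_{k\in\G_j}\E[1+X_k^2]\le C2^{-j}r^{2(l-j)}.$$
We also have
\begin{equation}\label{ergo}
|Q^lw(x)-\mu_{P_n}(w)|\le Cr^l(1+|x|).
\end{equation}
Hence $\E(Z_l-\mu_{P_n}(w))^2\le C\sum_{j\le l}2^{-j}r^{2(l-j)}$, which tends to zero as $l\to\infty$, uniformly in $n$. Averaging over $l<n$ with weights $2^l/N$ gives $\E_nw-\mu_{P_n}(w)\to0$ in $L^2$. For fixed $l$, the number $Q^lw(0)$ is a weakly continuous function of the law of $(A,B)$. So \eqref{ergo} yields $\mu_{P_n}(w)\to\mu_P(w)$. This proves \eqref{lln} for $\alpha=0$.

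The variable $X_k$ is a function of $X_1,Y_1,\dots,Y_{k-1}$, and $(A_k,B_k)$ is independent of these variables. Therefore the terms $w(X_k)e_\alpha^{(n)}(X_k,Y_k)$ are martingale differences with uniformly bounded conditional fourth moments. Since $m_\alpha(P_n)\to m_\alpha(P)$, convergence \eqref{lln} follows from the case $\alpha=0$ applied to $w\pi_\alpha$.

Finally, the conditional covariance of $e^{(n)}_\alpha$ and $e^{(n)}_\beta$ is
$$m_{\alpha+\beta}^t\pi_{\alpha+\beta}-(m_\alpha^t\pi_\alpha)(m_\beta^t\pi_\beta),$$
with $m=m(P_n)$. It is a combination of fixed bounded Lipschitz functions with convergent coefficients. The normalized increasing processes thus converge to the stated inner products, and Lyapunov's condition holds. The martingale central limit theorem \cite[Corollary 3.1]{HH} completes the proof. \qed

\section{Proof of Proposition \ref{synth}}

Fix $s\in\calS$. We have to show that $s\in\overline\calT$.

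\subsection*{The Gaussian case}
For a nondegenerate Gaussian vector $Z$, consider the transform $u\mapsto\E[u(Z)e^{t\cdot Z}]/\E[e^{t\cdot Z}]$. It is injective on $L^2$, and it maps the $k$-th Hermite chaos onto the homogeneous polynomials of degree $k$. Let $u_k(A)$ and $v_k(B)$ be the polynomials whose transforms are the parts of degree $k$ of $G_A$ and $G_B$. By \eqref{formal2}, the function $s_k=\E[u_k(A)+v_k(B)|X,Y]$ is, given $X$, the component of $s$ in the $k$-th chaos of $Y$. Hence $s=\sum_{k\ge1}s_k$ in $\calH$, and each $s_k$ belongs to $\overline\calT$.

\subsection*{Notation under (H.4)}
There is $L_0$ such that
\begin{equation}\label{loglip}
f(y+h)\le e^{L_0|h|}f(y),\qquad g(y+h)\le e^{L_0|h|}g(y).
\end{equation}
Choose $\lambda>0$ with $\E e^{2\lambda(|A|+|B|)}<\infty$. We work in the convolution algebra of finite sums of derivatives of signed measures on $\R^2$ having an exponential moment. An element $\nu$ is determined by its Laplace transform $\wh\nu$ near $0$. For $x\ne0$, let $D_x\nu$ be the image of $\nu$ under $y\mapsto xy$. Its transform is $\wh\nu(xt)$.

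The density of $Y$ given $X=x$ is $p_x=D_xf*g$. For a positive density $p$, put $\|v\|_p^2=\int v^2/p$. This norm is unchanged when $v$ and $p$ are dilated together. Conditional Jensen's inequality gives
\begin{equation}\label{jensen}
\|D_xv*w\|_{p_x}\le\|v\|_f\,\sup|w/g|.
\end{equation}
Put $\sigma_x=s(x,\cdot)p_x$ and $\varrho(x)=\|\sigma_x\|_{p_x}$, so that $\varrho\in L^2(\mu)$. Call $x$ \emph{good} if $x\ne0$, $\varrho(x)<\infty$ and \eqref{formal} holds at $x$. Below, constants do not depend on $x$ or $j$.

\subsection*{Step 1. Large and small individuals}
The relation $\mu=\mu Q$ and \eqref{loglip} show that $\mu$ has a positive continuous density. So $\mu$-a.e.\ $x$ is good, and $\mu(|x|\le2^{-j})\ge2^{-j}/C$.

The event $\{a_1\ge3,\ |\veps_2|\le1\}$ has probability $p_*>0$. On it, $|a_1x+\veps_2|\ge2|x|$ whenever $|x|\ge1$. Hence
$$\mu(|x|\ge2^{j+1})\ge\tfrac12p_*\,\mu(|x|\ge2^j),\qquad j\ge0.$$
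Since $\varrho\in L^2(\mu)$, there are $q>0$ and good points $z_j,z_j'$ such that
\begin{equation}\label{points}
|z_j|\ge2^j,\qquad|z_j'|\le2^{-j},\qquad\varrho(z_j)+\varrho(z_j')\le C2^{qj}.
\end{equation}

Replacing $t$ by $t/x$ in \eqref{formal} gives the same identity for $D_{1/x}\sigma_x$, with $A$ and $B$ exchanged and $x$ replaced by $1/x$. The norm $\varrho(x)$ is unchanged, and \eqref{points} is symmetric under this exchange. From now on we use nothing else about $\mu$ except that $\varrho\in L^2(\mu)$ and that almost every point is good. Every statement proved for $A$ will therefore have a counterpart for $B$.

\subsection*{Step 2. The formal series are Laplace transforms}
Let $x$ be good. By the Cauchy--Schwarz inequality, $\wh\sigma_x$ is holomorphic and bounded by $C\varrho(x)$ on the set $\max(1,|x|)\,|\re t|<\lambda$. Thus the left side of \eqref{formal2} is a convergent series near $0$.

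Subtract the identities \eqref{formal2} at two good points with $|x_1|<|x_2|$. The part of degree $k$ of the difference is $x_2^k-x_1^k$ times that of $G_A$, and $|x_2^k-x_1^k|\ge|x_2|^{k-1}(|x_2|-|x_1|)$. So $G_A$ converges near $0$, and so does $G_B$. Choose $\delta\in(0,\lambda)$ such that, on the complex ball $|t|<\delta$, the functions $U_A,U_B$ are holomorphic and bounded, and $|M_A|,|M_B|\ge1/2$.

By \eqref{formal}, near $0$,
$$U_A(t)=\frac{\wh\sigma_{z_j}(t/z_j)-M_A(t)U_B(t/z_j)}{M_B(t/z_j)}.$$
The right side is holomorphic and bounded by $C2^{qj}$ on the convex set $\{|\re t|<\lambda,\ |t|<\delta2^j\}$. Letting $j$ vary, we see that $U_A$ extends to the tube $|\re t|<\lambda$, where $|U_A(t)|\le C(1+|t|)^q$.

On this tube, $|1+\lambda^2-t_1^2-t_2^2|\ge1+|\im t|^2$. Take an integer $k$ with $2k>q+2$. Then $U_A(t)(1+\lambda^2-t_1^2-t_2^2)^{-k}$ is integrable on vertical planes, uniformly in $\re t$. Fourier inversion and a shift of the plane of integration show that it is the transform of a real function $\gamma_A^0(y)=O(e^{-\lambda|y|/2})$. Thus $U_A$ is the transform of
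$$\gamma_A=(1+\lambda^2-\Delta)^k\gamma_A^0,$$
where $\Delta$ is the Laplacian. Define $\gamma_B$ likewise. For every good $x$,
\begin{equation}\label{split}
\sigma_x=D_x\gamma_A*g+D_xf*\gamma_B.
\end{equation}

\subsection*{Step 3. Separation of the two terms}
Take $R\ge\max(1,4L_0/\lambda)$ and $|x|\ge R$. By \eqref{loglip}, the density $D_{1/x}p_x=f*D_{1/x}g$ lies between $f/C$ and $Cf$. By (H.4) and the decay of $\gamma_B^0$,
$$|f*D_{1/x}\gamma_B|=\big|\big((1+\lambda^2-x^{-2}\Delta)^kf\big)*D_{1/x}\gamma_B^0\big|\le Cf.$$
Applying $D_{1/x}$ to \eqref{split}, we obtain
\begin{equation}\label{separate}
\|\gamma_A*D_{1/x}g\|_f\le C(1+\varrho(x))\qquad\text{for good $x$ with }|x|\ge R.
\end{equation}

\subsection*{Step 4. Approximating scores}
Fix an integer $\kappa>q$. Consider only indices $j$ with $2^j\ge R\max(1,L_0/\lambda)$. Let $g_j=D_{1/z_j}g$ be the density of $B/z_j$, and define
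$$E_j=(\delta_0-g_j)^{*\kappa},\qquad H_j=\delta_0-E_j,\qquad\gamma_j=\gamma_A*H_j,$$
where $\delta_0$ is the Dirac mass at $0$. Kernels of this type appear in local reproducing formulas, see Rychkov \cite{Ry}.

The kernel $H_j$ is a combination of $g_j,\dots,g_j^{*\kappa}$ with fixed coefficients of sum one. Translation by $h$ has norm at most $e^{L_0|h|/2}$ for $\|\cdot\|_f$, and it is strongly continuous in $h$. Consequently, convolution with $g_j$ or with $H_j$ is bounded for $\|\cdot\|_f$ uniformly in $j$, and tends strongly to the identity. Since $H_j$ has $g_j$ as a convolution factor, \eqref{points} and \eqref{separate} give
\begin{equation}\label{growth}
\|\gamma_j\|_f\le C\|\gamma_A*g_j\|_f\le C2^{qj}.
\end{equation}
Moreover $\int\gamma_j=U_A(0)=0$. So $u_j=\gamma_j/f$ is centered and square integrable under $P_A$, and
$$s_j=\E[u_j(A)|X=x,Y=\cdot\,]=\frac{D_x\gamma_j*g}{p_x}$$
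belongs to $\overline\calT$. We claim that $s_j$ converges in $\calH$ to $s_A=(D_x\gamma_A*g)/p_x$.

First let $x$ be good with $|x|\ge R$. Then
$$\|D_x(\gamma_j-\gamma_A)*g\|_{p_x}\le C\big\|(\gamma_A*D_{1/x}g)*(H_j-\delta_0)\big\|_f.$$
By \eqref{separate}, the right side tends to zero and is at most $C(1+\varrho(x))$. Dominated convergence proves the claim on $\{|x|\ge R\}$.

Now let $0<|x|<R$. Put $h_i=xB_i/z_j$ for $i\le\kappa$, with $B_i$ independent copies of $B$. The function $D_xE_j*g$ is the expectation of a finite difference of order $\kappa$:
$$(D_xE_j*g)(y)=\E\int_{[0,1]^\kappa}(h_1\cdot\nabla)\cdots(h_\kappa\cdot\nabla)g\Big(y-\sum_it_ih_i\Big)\,dt.$$
It follows from (H.4), \eqref{loglip} and $|h_i|\le R2^{-j}|B_i|$ that
\begin{equation}\label{vanish}
|D_xE_j*g|\le Cg\,\E\prod_i|h_i|e^{L_0|h_i|}\le C2^{-\kappa j}g.
\end{equation}
The identity $H_{j+1}-H_j=H_{j+1}*E_j-H_j*E_{j+1}$ gives
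$$\gamma_{j+1}-\gamma_j=\gamma_{j+1}*E_j-\gamma_j*E_{j+1}.$$
Combining it with \eqref{jensen}, \eqref{growth} and \eqref{vanish}, we get
$$\|D_x(\gamma_{j+1}-\gamma_j)*g\|_{p_x}\le C2^{(q-\kappa)j}.$$
This bound is summable. So $D_x\gamma_j*g$ converges for $\|\cdot\|_{p_x}$, uniformly in $0<|x|<R$, and hence also in $L^1$. The Fourier transform of $H_j$ tends pointwise to one, so the limit is $D_x\gamma_A*g$. This proves the claim.

Thus $s_A\in\overline\calT$. By the symmetry of Step 1, $s_B=(D_xf*\gamma_B)/p_x$ also belongs to $\overline\calT$. Finally $s=s_A+s_B$ by \eqref{split}. \qed

\section{Proof of Theorem \ref{upper}}

Fix $K$ and let $P_n\to P$ in $\calK_M$. By Lemma \ref{LLN}, $\E_n[\pi_\alpha\pi_\alpha^t]\to J_\alpha$. With probability tending to one,
\begin{align*}
\wh m_\alpha-m_\alpha(P_n)&=\big(\E_n[\pi_\alpha\pi_\alpha^t]\big)^{-1}\E_n[\pi_\alpha e_\alpha^{(n)}],\\
\E_n[w_l\wh e_\alpha]&=\E_n[w_le_\alpha^{(n)}]-\E_n[w_l\pi_\alpha^t]\big(\wh m_\alpha-m_\alpha(P_n)\big).
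\end{align*}
We also have $I_{\alpha,j}(m(P_n))=0$. By Lemma \ref{LLN} and the delta method, $\sqrt N(\wh\tau_n-\tau(P_n),R_{n,K})$ converges to a centered Gaussian vector with the covariance of $(\varphi,\Psi_K)$.

The entries of $\wh\varphi\wh\Psi_K^t$ and $\wh\Psi_K\wh\Psi_K^t$ are combinations of finitely many of the functions in \eqref{lln}, with coefficients converging in probability. Hence the matrix multiplying $R_{n,K}$ in \eqref{estim} converges to $\Theta_K$, and
\begin{equation}\label{fixedK}
\sqrt N\big(\wt\tau_{n,K}-\tau(P_n)\big)\liml\calN(0,V_K(P)).
\end{equation}
The matrices $V_K$ and $V_K^+$ are continuous on $\calK_M$. Indeed, they are continuous functions of finitely many moments of $P$ and finitely many integrals $\mu_P(w)$.

Let $d_n(K)$ be the bounded Lipschitz distance between the law of $\sqrt N(\wt\tau_{n,K}-\tau(P))$ and $\calN(0,V_K(P))$, maximized over $P\in\calK_K$ and over initial laws with $\E X_1^2\le K$. By compactness and \eqref{fixedK}, $d_n(K)\to0$ for each $K$. Choose $K_n^*\to\infty$ such that $\max_{K\le K_n^*}d_n(K)\to0$.

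If $P_n\to P$ in $\calK_M$, the law of $\sqrt N(\wt\tau_n-\tau(P_n))$ is then at distance $o(1)$ from $\calN(0,V_{K_n}(P_n))$. For each $K$ and large $n$, \eqref{sandwich} gives $V_{K_n}(P_n)\le V_K^+(P_n)$, and the right side tends to $V_K^+(P)$. Letting $K\to\infty$ proves the second assertion. When $P_n=P$, \eqref{sandwich} gives $V_{K_n}(P)\to V(P)$, which proves the first. \qed

\section{Proof of Theorem \ref{lower}}

We use the H\'ajek--Le Cam theorem in the following form \cite[Theorem 3.11.5]{VW}. Let laws $\mathbb P_{n,s}$ and parameters $\tau_{n,s}$ be indexed by a linear subspace $\calT$ of a Hilbert space. Suppose that
$$\log\frac{d\mathbb P_{n,s}}{d\mathbb P_{n,0}}=\Delta_{n,s}-\tfrac12\|s\|^2,\qquad\sqrt N(\tau_{n,s}-\tau_{n,0})\to\langle\varphi,s\rangle.$$
Suppose also that, under $\mathbb P_{n,0}$, the finite-dimensional laws of $\Delta_n$ converge to those of a centered Gaussian process with covariance $\langle s,s'\rangle$. Then the minimax bound \eqref{lam} holds, with the covariance of the projection of $\varphi$ on $\overline\calT$.

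We first show that, under $P$, for every bounded measurable function $h(x,y)$,
\begin{equation}\label{llnmeas}
\E_nh\longrightarrow\E h(X,Y)\qquad\text{in probability}.
\end{equation}
Put $\bar h(x)=\E h(x,xA+B)$. Bounded martingale differences give
$$\E_nh=\E_n\bar h+o_P(1)=\frac2N\sum_{k\in\T_{n-2}}Q\bar h(X_k)+o_P(1).$$
Since $B$ has a density, $Q\bar h$ is bounded and continuous. By Lemma \ref{LLN}, the empirical law of the $X_k$ converges weakly to $\mu$ in probability. Now \eqref{llnmeas} follows from $\mu Q=\mu$.

For each $s\in\calT$, fix a pair $(u,v)$ with score $s$. The likelihood ratio of $Y_k$ given $X_k$, between $P_{n,u,v}$ and $P$, is
$$1+N^{-1/2}s(X_k,Y_k)+N^{-1}s'(X_k,Y_k),\qquad s'=\E[u(A)v(B)|X,Y].$$
As $g>0$, Bayes' formula defines $s$ and $s'$ at every $(x,y)$. Both are bounded and conditionally centered. The log-likelihood ratio of the whole tree is therefore
$$\sqrt N\,\E_ns+\E_ns'-\tfrac12\E_n[s^2]+O(N^{-1/2})=\sqrt N\,\E_ns-\tfrac12\|s\|^2+o_P(1).$$
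By \eqref{llnmeas} and the martingale central limit theorem, the sums $\sqrt N\,\E_ns$ have the required joint limits. The condition on the parameter is \eqref{deriv}. By Proposition \ref{synth}, the projection of $\varphi$ on $\overline\calT$ has covariance $V(P)$. This proves \eqref{lam}.

Finally, Anderson's lemma gives $\int\ell\,d\calN(0,V')\le\int\ell\,d\calN(0,V)$ whenever $V'\le V$. Equality for $\wt\tau_n$ then follows from the second part of Theorem \ref{upper}. \qed

\section{Proof of Theorem \ref{compare}}

The influence function of $\wh\theta_n$ is $\varphi_\theta=\Lambda^{-1}(W\otimes\Phi)/(1+X^2)$, with covariance $V_{\rm W}$. Put
$$\varsigma=\Sigma(X)^{-1}W\otimes\Phi,\qquad\varphi_{\rm G}=V_{\rm G}\,\varsigma.$$
We have $\E[\varsigma\varsigma^t]=V_{\rm G}^{-1}$ and $\E[\varphi_\theta\varsigma^t]=I_4$. So $\varphi_{\rm G}$ is the projection of $\varphi_\theta$ on the span of $\varsigma$, and $V_{\rm G}\le V_{\rm W}$.

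Equality holds if and only if the coordinates of $\varphi_\theta$ and of $\varsigma$ span the same space. This means that for all $y,z\in\R^2$ there are $y',z'\in\R^2$ with
$$(1+x^2)(xy+z)=\Sigma(x)(xy'+z')$$
as polynomials in $x$. The odd powers give $\Gamma_Ay'=y=\Gamma_By'$ for every $y$, so $\Gamma_A=\Gamma_B$. The converse is clear, and (ii) follows.

Let $s$ satisfy \eqref{poly}. Then $\E[sW|X]=(I_2\otimes\Phi^t)\,\E[\varphi_\theta s]$, and consequently
\begin{equation}\label{same}
\E[\varphi_{\rm G}s]=\E[\varphi_\theta s].
\end{equation}
Thus $\varphi_{\rm G}$ and $\varphi_\theta$ have the same projection on $\calS$. It follows that $V_\theta\le V_{\rm G}$, with equality if and only if all coordinates of $\varsigma$ belong to $\calS$.

Let $\Lambda_{A,k}$ and $\Lambda_{B,k}$ be the parts of degree $k$ of $\log M_A$ and $\log M_B$. Define
$$r_k(x,t)=\Sigma(x)^{-1}\big(x^k\nabla\Lambda_{A,k}(t)+\nabla\Lambda_{B,k}(t)\big).$$
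This is homogeneous of degree $k-1$ in $t$, and $r_2(x,t)=t$. For $s=(Xy+z)^t\Sigma(X)^{-1}W$, differentiating $\log\E[e^{t\cdot Y}|X=x]$ in $t$ gives
\begin{equation}\label{gls}
\frac{\E[se^{t\cdot Y}|X=x]}{M_A(xt)M_B(t)}=\sum_{k\ge2}(xy+z)^tr_k(x,t).
\end{equation}
If $A$ and $B$ are Gaussian, only the term $k=2$ remains, and \eqref{formal2} holds.

Conversely, assume that \eqref{formal2} holds for all $y,z$. Fix $k\ge3$ and $t$. As functions of $x$, the coordinates of both $r_k$ and $xr_k$ lie in the span of $1$ and $x^{k-1}$. But the coordinates of $xr_k$ then also lie in the span of $x$ and $x^k$. The four exponents $0,1,k-1,k$ are distinct, so $r_k=0$. Hence $\Lambda_{A,k}=\Lambda_{B,k}=0$ for all $k\ge3$, and $A$ and $B$ are Gaussian. This proves (i). The last assertion follows from Theorems \ref{upper} and \ref{lower}. \qed

\section{Proof of Theorem \ref{dantzig}}

Let $\calS'$ be the space of all $s\in\calH$ satisfying \eqref{poly}. It is the orthogonal complement of the functions in \eqref{typeI}. By \eqref{same}, $\varphi_\theta$ and $\varphi_{\rm G}$ have the same projection on $\calS'$. Denote its covariance by $V_\infty'$. Then $V_\infty'\le V_{\rm G}$, with equality if and only if all coordinates of $\varsigma$ belong to $\calS'$.

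\subsection*{Proof of (i)}
Consider the series in $t$ whose part of each degree $k$ is a polynomial in $x$ of degree at most $k$. They form a ring containing $M_A(xt)M_B(t)$ and its inverse. By \eqref{gls}, equality $V_\infty'=V_{\rm G}$ therefore forces every $r_k$ to be a polynomial in $x$.

Let $\sigma_a^2,\sigma_c^2$ be the variances of $a_1,\veps_2$, and let $\kappa_k$ denote the $k$-th cumulant. The first coordinate of $r_k$ is
$$\frac{t_1^{k-1}}{(k-1)!}\cdot\frac{\kappa_k(a_1)x^k+\kappa_k(\veps_2)}{\sigma_a^2x^2+\sigma_c^2}.$$
If it is a polynomial, its numerator vanishes at $x=-i\sigma_c/\sigma_a$. For the standardized variables $\xi,\xi'$ this says that $\kappa_k(\xi)+i^k\kappa_k(\xi')=0$. These relations for all $k\ge2$ amount to $\E[e^{t\xi}]\,\E[e^{it\xi'}]=1$. The second coordinate gives the same conclusion for $(b_1,\veps_3)$. Under the assumption of (i), we thus have $\tr V_\infty'<\tr V_{\rm G}$.

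Let $\theta_n'$ be the first four coordinates of \eqref{estim}, formed with $K$ statistics of the family \eqref{typeI} only. Lemma \ref{LLN} applies to the laws $P_{n,u}$. The proof of \eqref{fixedK} used their product form only for the family \eqref{typeII}. So $\theta_n'$ has a centered Gaussian limit under $P_{n,u}$ which does not depend on $u$. As in \eqref{sandwich}, its covariance tends to $V_\infty'$ when $K\to\infty$. It suffices to take $K$ large.

\subsection*{Proof of (ii)}
Let $\calT'$ be the space of the scores $\E[u(A,B)|X,Y]$ with $u$ bounded and centered. Then $\calT'\subset\calS'$. The argument of Section 9, with $s'=0$, gives the minimax bound with the covariance of the projection of $\varphi_\theta$ on $\overline{\calT'}$. By \eqref{same}, it is enough to prove that the coordinates of $\varsigma$ belong to $\overline{\calT'}$. The two daughters play the same role, so we consider, for real $y,z$,
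$$s=\frac{(yX+z)W_1}{\sigma_a^2X^2+\sigma_c^2},\qquad W_1=X(a_1-a)+(\veps_2-c).$$

Let $\lambda_1,\lambda_2$ be the decay rates of the densities of $a_1,\veps_2$. The function
$$M(v,t)=\E\exp\big(v(a_1-a)+t(\veps_2-c)\big)$$
is holomorphic on the tube $\Omega=\{|\re v|<\lambda_1,\ |\re t|<\lambda_2\}$. By integration by parts, $M$ and its first derivatives decay faster than any power of $|\im v|+|\im t|$, uniformly on smaller tubes. Define
$$\Xi(v,t)=\frac{(yv+zt)\,(v\partial_v+t\partial_t)M(v,t)}{\sigma_a^2v^2+\sigma_c^2t^2}.$$
A direct computation gives, for small $t\neq0$,
\begin{equation}\label{xi}
\E[se^{tW_1}|X=x]=\Xi(xt,t).
\end{equation}

The van Dantzig property says that $M=1$ near the origin on the two complex lines $\sigma_av=\pm i\sigma_ct$. By convexity of $\Omega$, this holds on their whole intersection with $\Omega$. The radial derivative $(v\partial_v+t\partial_t)M$ therefore vanishes on both lines. Dividing successively by their two equations shows that $\Xi$ is holomorphic on $\Omega$, with $\Xi(0,0)=0$.

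Fix a small $\epsilon>0$ and a point $(v,t)$ in a smaller tube. One of the circles $|v'-v|=\epsilon,4\epsilon,7\epsilon$ stays at distance at least $\epsilon$ from both zeros of the denominator of $\Xi(\cdot,t)$. The maximum principle on that circle shows that $\Xi$ inherits the rapid decay of its numerator. By Fourier inversion and a shift of contour, $\Xi$ is the Laplace transform of a real function $\nu$ with
$$|\nu(y_1,y_2)|\le C\exp\big(-\tfrac34(\lambda_1|y_1|+\lambda_2|y_2|)\big).$$

Let $u$ be $\nu$ divided by the density of $(a_1-a,\veps_2-c)$, evaluated at this pair. The lower bounds on the densities make $u$ square integrable. It is centered because $\Xi(0,0)=0$. Moreover $\E[ue^{tW_1}|X=x]=\Xi(xt,t)$, so \eqref{xi} gives $s=\E[u|X,W_1]$. The second coordinate of $Y$ is independent of $(a_1,\veps_2)$ given $X$. Hence $s=\E[u|X,Y]$, which belongs to $\overline{\calT'}$. \qed

\section{Examples}

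\subsection*{The loss of least squares is unbounded}
Let $P_0$ be the law under which $a_1=b_1=1/2$ and $\veps_2,\veps_3$ are independent Rademacher variables. For $s\in\calS$, put $h(x)=\E[s\veps_2|X=x]$. At $t=(t_1,0)$, the left side of \eqref{formal2} equals $h(x)\tanh t_1$. The coefficient of $t_1$ shows that $h$ lies in the span of $1$ and $x$. The coefficient of $t_1^3$ shows that it lies in the span of $1$ and $x^3$. So $h$ is constant. By \eqref{poly}, $s$ is orthogonal to the influence function of $\wh a_n$. Thus $V_{11}(P_0)=0$.

Let $P_\epsilon$ be obtained by adding $\epsilon$ times independent logistic variables to the four coordinates. It satisfies (H.4), and $P_\epsilon\to P_0$ within some $\calK_M$. By \eqref{sandwich}, $V_{11}$ is an infimum of continuous functions on $\calK_M$. Hence $V_{11}(P_\epsilon)\to0$. On the other hand, $V_{\rm G}^{-1}\le\Gamma_B^{-1}\otimes\E[\Phi\Phi^t]$ remains bounded. Therefore $(V_\theta)_{11}/(V_{\rm G})_{11}\to0$.

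\subsection*{A non-Gaussian law at which the weights $1/(1+X_k^2)$ are efficient in the larger model}
Let $\xi$ be the sum of a Rademacher variable and an independent variable with density $1/(2\cosh(\pi y/2))$. Then
$$\E[e^{t\xi}]=\frac{\cosh t}{\cos t},\qquad\E[e^{it\xi}]=\frac{\cos t}{\cosh t}.$$
So $\xi$ forms a van Dantzig pair with itself. Its variance is $2$, and its density satisfies the bounds of Theorem \ref{dantzig} with $\lambda=\pi/2$.

Take independent copies $\xi_1,\dots,\xi_4$ of $\xi$ and $\sigma>0$ with $\max(a^2,b^2)+2\sigma^2<1$. Put
$$a_1=a+\sigma\xi_1,\qquad b_1=b+\sigma\xi_2,\qquad\veps_2=c+\sigma\xi_3,\qquad\veps_3=d+\sigma\xi_4.$$
Here $\Gamma_A=\Gamma_B$, so $V_{\rm G}=V_{\rm W}$. By Lemma \ref{LLN}, $\wh\theta_n$ has limiting covariance $V_{\rm W}$ under every $P_{n,u}$. By Theorem \ref{dantzig}, it is therefore efficient in the model where the coefficients may depend on the noise. In the model of \cite{Bl}, where they are known to be independent, Theorem \ref{compare} shows that it is not efficient. Since (H.4) holds, $\wt\tau_n$ attains the bound in that model.

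\end{document}
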